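# The Optimal Scaling Law over All Architectures and Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are usually derived for one model trained by one algorithm. Their lower bounds on training time concern gradient methods, and leave open whether feature learning or a better optimizer could change the exponent. This work removes that restriction for the Gaussian power-law model of the kernel regime, in the high-dimensional limit. A learner may perform any computation on a minibatch and may output any predictor. We count only its checkpoint size $\mathsf M$ in bits, its dataset size $\mathsf N$, and its number of epochs $\mathsf T$.

For a spectrum with $d\to\infty$ leading modes, capacity exponent $a>1$ and source exponent $r\in(0,1)$, we prove that the best possible excess risk is

$$(\mathsf M/d)^{-ar}+(\mathsf{TN}/d)^{-2r}+(\mathsf N/d)^{-ar/(ar+1)},$$

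with all three exponents sharp. The middle term is unavoidable for every learner with $o(d^2)$ bits of memory, with no complexity assumption. It follows from a new memory–sample lower bound: at any fixed large condition number $\kappa$, such a learner must read $\Omega(d\sqrt\kappa/\log\kappa)$ samples, although $2d$ suffice for least squares. This proves, for fixed or slowly growing $\kappa$ and small label noise, the polynomial dependence on conditioning conjectured by Sharan, Sidford and Valiant, with the optimal power.

## 1 Introduction

Large language models improve predictably as their training runs grow, and this regularity now determines how the runs are planned.

> **Scaling Law** [KMH+20, HBM+22]: the reducible loss behaves like a sum of inverse powers of the resources spent on training.

Theory explains such curves by analyzing a particular training procedure. Yang [Yan25] studies transformers in the lazy regime and describes two stages, the first limited by optimization and the second by data. The statistical lower bound there concerns all estimators. The optimization lower bound concerns first-order methods that remain near initialization, and it differs from the upper bound by a factor $\sqrt\kappa$ in the exponent. Removing that restriction and that gap are posed as open problems.

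The restriction matters, because both momentum [FEG+25, Yar25] and feature learning [BAP25] can improve the exponent of stochastic gradient descent (SGD). We therefore ask:

*What is the best scaling law available to any model and any optimizer, given only the size of the training state, the amount of data, and the length of the run?*

We answer this question for Gaussian features with a power-law spectrum, in the high-dimensional limit. Our contributions are as follows.

- We prove a light-cone bound for learning dynamics. With subquadratic memory, each minibatch advances a learner only logarithmically far along a hidden sequence $e,Ue,U^2e,\dots$, whatever computation it performs. (See Section 4.)
- We deduce that ill-conditioning slows every such learner by a factor $\sqrt\kappa/\log\kappa$. The bound allows repeated epochs and nonlinear predictors. We also give a learner that matches our lower bounds. (See Section 5.)
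- We obtain the optimal exponents in model size, time, data and compute, and determine when repeated epochs are necessary. (See Section 6.)

## 2 Related Work

**Scaling Law.** Linear models with power-law spectra are the standard setting for solvable scaling laws [MRS22, BAP24, PPXP24, LWK+24]. Their statistical exponent is classical [CD07], and random features attain it [RR17]. SGD has time exponent $r$ and benefits from several passes on hard targets [PRB18]. In related models, a form of feature learning gives $2r/(1+r)$ [BAP25], and stochastic methods with long memory approach $2r$ [Yar25]. We show that $2r$ is a ceiling in our setting. Cao, Gao and Yin [CGY26] give two-sided bounds for causal transformers in model and dataset size, without a constraint on training time.

**Oracle Complexity.** The rates $\sqrt\kappa$ and $t^{-2r}$ are classical for algorithms that access a matrix through matrix–vector products [NY83, Nem92]. See [BHSW20] for randomized queries, and [CMW20] for first-order methods in the high-dimensional limit. These results do not constrain a learner that can inspect its samples. Our hard instance adapts the classical chain construction to that setting.

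**Learning with Bounded Memory.** Raz [Raz16] proved memory–sample lower bounds for parity learning. Sharan, Sidford and Valiant [SSV19] proved that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples for isotropic regression at accuracy $\epsilon$. They conjectured a bound $d\cdot\mathrm{poly}(\kappa)$ for ill-conditioned Gaussian data. Other memory lower bounds treat worst-case streams [DKS19] and nonsmooth convex optimization [MSSV22]. To our knowledge, no polynomial dependence on $\kappa$ was known for general learners on independent Gaussian samples.

**Techniques.** The chain argument is a continuous relative of pointer chasing [NW93], and its recursion resembles the Lieb–Robinson bound [LR72]. We bound the Fisher information of a short message as in [BHO20], and integrate by parts on the unitary group as in [CGM09]. Our upper bound uses the idea of Yarotsky's corner gradient descent [Yar25], with a finite filter and an analysis that covers sketching, data reuse and rounding.

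## 3 Preliminary

### 3.1 Basic Notations

We write $|v|$ for the Euclidean norm and $|v|_\Sigma^2=v^\top\Sigma v$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. For a random vector, $\|v\|_2=(\mathbb E|v|^2)^{1/2}$.

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $\langle u,v\rangle=\operatorname{Re}u^*v$ and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. A standard complex Gaussian has independent $\mathcal N(0,1)$ real and imaginary parts. The constants $c,C>0$ may change from line to line.

### 3.2 Setups

**Data Distribution.** A *Gaussian problem* has features $x\sim\mathcal N(0,\Sigma)$ and label $y=\langle w^*,x\rangle+\text{noise}$, where the noise is an independent centered Gaussian. Neither $\Sigma$ nor $w^*$ is known. The vector $x$ may represent a flattened token sequence or a vector of tangent features. The excess risk of a predictor $f$ is

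$$\Delta\mathcal R(f)=\mathbb E_x\big(f(x)-\langle w^*,x\rangle\big)^2.$$

Fix $a>1$, $r\in(0,1)$, and any ambient dimension $D=D(d)$ with $D/d\to\infty$. The class $\mathcal P_d$ consists of the Gaussian problems in $\mathbb R^D$ with noise variance at most 1 whose ordered eigenpairs $(\lambda_j,e_j)$ satisfy

$$\lambda_j\le\min\{1,(d/j)^a\},\qquad \sum_{j:\lambda_j\le\lambda}\lambda_j\langle w^*,e_j\rangle^2\le\lambda^r\quad\text{for all }\lambda>0.$$

**Model and Training.** The data are divided into fixed minibatches of $k=\lfloor d/10^4\rfloor$ independent samples.

**Definition 3.1 (Learner).** A learner has a free random seed and a checkpoint of $\mathsf M$ bits. At each of $R$ steps it reads one minibatch, selected by the seed. It then replaces the checkpoint by an arbitrary measurable function of the old checkpoint, that minibatch, the step number and the seed. Its predictor is an arbitrary measurable function determined by the last checkpoint and the seed.

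The checkpoint holds the weights and the optimizer state. Computation within a step is unrestricted, so passes with smaller batches in a fixed order are a special case.

**Definition 3.2 (Factors of the scaling law).** A learner has budget $(\mathsf M,\mathsf T,\mathsf N)$ if it uses at most $\mathsf N$ distinct samples and $Rk\le\mathsf{TN}$. As in [Yan25], its compute is $\mathsf C=\mathsf{MTN}$. We set

$$\mu=\mathsf M/d,\qquad\tau=\mathsf{TN}/d,\qquad\nu=\mathsf N/d.$$

The optimal risk $\mathcal E_d(\mu,\tau,\nu)$ is the infimum over such learners of $\sup_{\mathcal P_d}\mathbb E\,\Delta\mathcal R$.

## 4 Learning Dynamics under a Memory Budget

### 4.1 Simplifications

We first study a communication problem. Let $U$ be a Haar unitary matrix of size $n$, and let $e$ be a fixed unit vector. Player $b$ has a public matrix $g_b\in\mathbb C^{n\times k}$ and privately observes

$$Z_b=Ug_b+\sigma h_b,$$

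where the $h_b$ are independent standard Gaussian matrices. In each of $R$ steps, a prescribed player appends $\mathsf M$ bits to a public transcript. A player may speak many times. The goal is to find a vector correlated with $U^\ell e$.

### 4.2 Key Derivation for Learning Dynamics

**Lemma 4.1 (Light cone, informal version of Lemma B.2).** Let $k\le n/2000$ and $\mathsf M=o(n^2)$, and fix $R,\sigma,\ell$. Every unit vector computed from the transcript has root-mean-square overlap at most $(CR/\sigma)^{R+1}2^{-\ell}+o(1)$ with $U^\ell e$.

*Proof sketch.* Consider the gradient in $U$ of the log-likelihood of one player's messages. Short messages make this matrix approximately low rank. It is also determined by the transcript and the action of $U$ on that player's subspace. We integrate by parts on the complementary subspace. This bounds the gradient along the chain by the gradients of earlier messages, with weights that decay geometrically in distance. Induction over the steps completes the proof in Appendix B. ∎

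## 5 Training Convergence, Approximation, and Generalization

### 5.1 Convergence Is Slow for Every Learner

**Theorem 5.1 (Informal version of Theorem C.1).** Fix a large $\kappa$, and let $\mathsf M=o(d^2)$ and $\mathsf{TN}\le cd\sqrt\kappa/\log\kappa$. For large $d$, every learner has expected excess risk at least $1/2$ on some Gaussian problem in $\mathbb R^d$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, $\mathbb Ey^2=1$, and noise variance at most $\kappa^{-2}$.

*Proof sketch.* We build a regression problem whose samples can be simulated from noisy pairs $(g,Ug+\sigma h)$. Any predictor with nontrivial accuracy reveals a vector correlated with $U^\ell e$, where $\ell\asymp\sqrt\kappa$. Lemma 4.1 rules this out. See Appendix C. ∎

On these problems, least squares with $2d$ samples has excess risk $O(\kappa^{-2})$ and stores $O(d^2)$ numbers. Accelerated SGD stores $O(d)$ numbers and needs $d\sqrt\kappa$ samples up to logarithms [JKK+18]. Thus the powers of $\kappa$ and of $d$ in Theorem 5.1 are optimal.

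### 5.2 Approximation and Generalization

The other two lower bounds are standard.

**Lemma 5.2.** For $\mu,\nu\ge1$, we have $\liminf_{d\to\infty}\mathcal E_d(\mu,\tau,\nu)\ge c\big(\mu^{-ar}+\nu^{-ar/(ar+1)}\big)$.

*Proof sketch.* Place random signs on a block of equal eigenvalues, and bound the information that the checkpoint or the data carry about them. See Appendix E. ∎

**Theorem 5.3 (Informal version of Theorem D.1).** Up to arbitrarily small losses in the exponents, excess risk $\lambda^r$ is attainable with

$$\mu=\lambda^{-1/a},\qquad \nu=\lambda^{-1/a-r},\qquad \tau=\max\{\nu,\lambda^{-1/2}\}.$$

*Proof sketch.* Project the features at random, and pass the minibatch gradients through two banks of moving averages. A weighted average of the iterates approximates ridge regression, and Parseval's identity controls the gradient noise. See Appendix D. ∎

## 6 Scaling Law

### 6.1 General Scaling Law and Its Transition

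**Theorem 6.1 (Optimal scaling law).** Let $\gamma\in(0,1)$. There are $c,C>0$, depending only on $a,r,\gamma$, such that for all $\mu\ge1$ and $\tau\ge\nu\ge2$,

$$\liminf_{d\to\infty}\mathcal E_d(\mu,\tau,\nu)\ \ge\ c\Big(\mu^{-ar}+(\tau\log\tau)^{-2r}+\nu^{-\frac{ar}{ar+1}}\Big),$$

$$\limsup_{d\to\infty}\mathcal E_d(\mu,\tau,\nu)\ \le\ C\Big(\mu^{-ar}+\tau^{-2r}+\nu^{-\frac{ar}{ar+1}}\Big)^{1-\gamma}.$$

The last two terms of the lower bound hold for every $\mathsf M=o(d^2)$.

*Proof sketch.* Rescale the labels in Theorem 5.1 so that its problems lie in $\mathcal P_d$, and combine the result with Lemma 5.2 and Theorem 5.3. See Appendix E. ∎

**Discussion.** When the model term is negligible, training has two stages. Up to arbitrarily small changes in the exponent, they are separated at

$$\mathsf T^\star=\max\big\{1,\ \nu^{\frac{a}{2(ar+1)}-1}\big\}\ \text{epochs}.$$

- *Stage I (limited by time).* For $\mathsf T<\mathsf T^\star$, the optimal risk decreases as $(\mathsf{TN}/d)^{-2r}$. Repeated samples give the same exponent as fresh ones.
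- *Stage II (limited by data).* For $\mathsf T\ge\mathsf T^\star$, it remains at $(\mathsf N/d)^{-ar/(ar+1)}$.

A single pass with subquadratic memory therefore misses the statistical exponent exactly when $r<\frac12-\frac1a$.

**Corollary 6.2 (Compute-optimal law).** With $\mathsf C=\chi d^2$, as $d\to\infty$ and then $\chi\to\infty$, the best excess risk is $\chi^{-\alpha+o(1)}$, where

$$\alpha=\min\Big\{\frac{2ar}{a+2},\ \frac{ar}{ar+2}\Big\}.$$

It is attained with $\tau=\mu^{\max\{a/2,\,1+ar\}}$.

### 6.2 Limits of the Result

Theorem C.1 is nonasymptotic, but its error term grows exponentially with the number of steps. For $\mathsf M\le d^{2-\delta}$ with $\delta\in(0,1)$, it gives

$$\mathsf{TN}=\Omega\big(d\min\{\sqrt\kappa,\ \delta\log d\}/\log\kappa\big).$$

It thus establishes the dependence conjectured in [SSV19] for $\kappa=O(\log^2d)$ and polynomially small label noise. We do not prove that conjecture for $\kappa$ polynomial in $d$, or for exactly noiseless labels.

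The law is a worst-case statement over $\mathcal P_d$, and structured covariances may be easier. It does not cover spectra with $O(1)$ leading modes, or regrouping the samples into new minibatches between epochs. The lower bounds apply to transformers along with all other models, while the matching learner is a random-feature model.

## 7 Case Studies

**Transformers.** Let $x$ be a flattened sequence of $L_{\rm ctx}$ tokens of dimension $d_{\rm emb}$, with $d\asymp L_{\rm ctx}d_{\rm emb}$. A transformer of bounded depth and width $O(d_{\rm emb})$ has $O(d_{\rm emb}^2+L_{\rm ctx}d_{\rm emb})$ weights. This is $o(d^2)$ as the context grows. At fixed precision, the time lower bound therefore applies under SGD, Adam or Muon, at any initialization scale and with any amount of feature learning.

**Exponents.** For $(a,r)=(2,\frac12)$, one pass attains the statistical exponent and $\alpha=\frac13$. For $(a,r)=(4,\frac18)$, the statistical exponent is $\frac13$, but the best one-pass exponent with subquadratic memory is $\frac14$. Reaching the statistical rate takes about $\nu^{1/3}$ epochs, and $\alpha=\frac16$.

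## 8 Conclusion

In the high-dimensional Gaussian power-law model, the size of the training state alone forces an optimization term in the scaling law. The exponent $2r$, previously a limit for first-order methods, is a limit for every learner with subquadratic memory. Together with the model and data exponents, it determines the optimal use of compute. The main remaining problem is to extend the light-cone bound to a number of steps polynomial in $d$.

## References

- [BAP24] B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. ICML, 2024.
- [BAP25] B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. ICLR, 2025.
- [BHO20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
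- [CD07] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.
- [CGM09] B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. Adv. Math., 2009.
- [CGY26] J. Cao, X.-S. Gao, P. Yin. Two-sided excess-risk bounds and scaling properties for causal transformer pretraining. arXiv:2612.25899.
- [CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
- [DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- [FEG+25] D. Ferbach et al. Dimension-adapted momentum outscales SGD. 2025.
- [HBM+22] J. Hoffmann et al. Training compute-optimal large language models. NeurIPS, 2022.
- [JKK+18] P. Jain et al. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
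- [KMH+20] J. Kaplan et al. Scaling laws for neural language models. 2020.
- [LR72] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. Comm. Math. Phys., 1972.
- [LWK+24] L. Lin et al. Scaling laws in linear regression: compute, parameters, and data. NeurIPS, 2024.
- [MM13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
- [MRS22] A. Maloney, D. Roberts, J. Sully. A solvable model of neural scaling laws. 2022.
- [MSSV22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- [Nem92] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
- [NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- [NY83] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
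- [PPXP24] E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. NeurIPS, 2024.
- [PRB18] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.
- [Raz16] R. Raz. Fast learning requires good memory. FOCS, 2016.
- [RR17] A. Rudi, L. Rosasco. Generalization properties of learning with random features. NeurIPS, 2017.
- [SSV19] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [Yan25] C. Yang. Unifying learning dynamics and generalization in transformers scaling law. arXiv:2512.22088.
- [Yar25] D. Yarotsky. Corner gradient descent. 2025.

# Appendix

Constants are absolute in Appendices A–C. In Appendices D–E they may depend on $a,r,\gamma$.

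## A Technical Preliminary

**Fact A.1.** Let $Y$ have $p$ independent $\mathcal N(0,\Gamma)$ rows.

1. With probability at least $1-e^{-u^2/2}$, we have $\|Y\|\le\sqrt{\operatorname{tr}\Gamma}+\|\Gamma\|^{1/2}(\sqrt p+u)$. This is Chevet's inequality combined with Gaussian concentration [Ver18].
2. If $\|\Gamma\|\le1$, $u\ge1$ and $p\ge C(\operatorname{tr}\Gamma+u)$, then $\|Y^\top Y/p-\Gamma\|\le\frac12$ with probability at least $1-e^{-u}$ [KL17].

In particular, a standard complex Gaussian $n\times k$ matrix with $k\le n/4$ has norm at most $3\sqrt n+2u$ with probability at least $1-2e^{-u^2/2}$.

**Fact A.2.** If $h$ is standard Gaussian and independent of $U$, and $\Pi$ takes at most $2^s$ values, then $\mathbb E\,|\mathbb E[h\mid U,\Pi]|^2\le2s$.

*Proof.* For an event $A$ and a vector $v$, Jensen's inequality gives

$$\langle v,\mathbb E[h\mid A]\rangle\le |v|^2/2+\log(1/\Pr A).$$

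Take $v=\mathbb E[h\mid A]$. Apply this to the values of $\Pi$, conditionally on $U$, and average. ∎

**Fact A.3.** Let $U$ be a Haar unitary matrix of size $n$.

1. If $F$ is $K$-Lipschitz in Frobenius norm, then $\operatorname{Var}F(U)\le CK^2/n$ [MM13].
2. If $P$ is a fixed orthogonal projection of rank $k\le n/2000$ and $B$ is a fixed contraction, then $\Pr[\|PBUP\|>\frac14]\le2e^{-n/100}$.

*Proof of Part 2.* The norm is at most the supremum of $|u^*Uv|$ over unit vectors $u\in\operatorname{range}(B^*P)$ and $v\in\operatorname{range}P$. This is at most twice the maximum over two $\frac14$-nets, each of size at most $9^{2k}$. For a fixed pair, $\Pr[|u^*Uv|>\frac18]=(63/64)^{n-1}$. Take a union bound. ∎

## B Gradient Computation and the Light Cone

Let $\mathcal W_j$ be the set of functions of the form

$$v(U)=B_jUB_{j-1}U\cdots B_1UB_0e,$$

where the $B_i$ are deterministic complex matrices with $\|B_i\|\le1$. These vectors have length at most 1. For a random matrix $G$, define

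$$[G]_j=\sup_{v\in\mathcal W_j}\max\big\{\|Gv(U)\|_2,\ \|G^*v(U)\|_2\big\}.$$

**Lemma B.1.** Let $U$ be Haar, and let $P$ be a deterministic orthogonal projection of rank at most $n/2000$. Let $\mathcal F$ be a $\sigma$-field for which $UP$ is measurable. Suppose that, given $\mathcal F$, the law of $U$ has density proportional to $\Lambda$ with respect to Haar measure conditioned on $UP$. Here $\Lambda$ is an $\mathcal F$-measurable choice among finitely many smooth positive functions on $\mathbb C^{n\times n}$.

Put $G=n^{-1}\nabla\log\Lambda(U)$. Then every $\mathcal F$-measurable $n\times n$ matrix $M$ with $\|M\|\le1$ satisfies

$$[M]_j\le C\Big(4^{-j}+\sum_{i=0}^j4^{i-j}[G]_i+j\sqrt{(1+\mathbb E\|M\|_F^2)/n}\Big).$$

*Proof.* The case $j=0$ is trivial. Since $M^*$ satisfies the same hypotheses, it suffices to bound $\|Mv\|_2$ for a fixed $v\in\mathcal W_j$. Write $v_0=B_0e$ and $v_i=B_iUv_{i-1}$, so that $v=v_j$. Let $Q=I-P$, with rank $n'\ge n/2$.

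**Step 1: Separate the known part of $U$.** Define $A_j=I$ and $A_{i-1}=A_iB_iUP$. These matrices are $\mathcal F$-measurable. Splitting $U=UP+UQ$ and telescoping gives

$$v=A_0v_0+\sum_{i=1}^jA_iB_iUQv_{i-1}.$$

Let $\Omega\in\mathcal F$ be the event that $\|PB_iUP\|\le\frac14$ for $1\le i\le j$. By Fact A.3, $\Pr(\Omega^c)\le Cj/n$. On $\Omega$ we have $\|A_i\|\le4^{1+i-j}$. With $N_i=\mathbf 1_\Omega B_i^*A_i^*M^*M$, we obtain

$$\|Mv\|_2^2\le Cj/n+4^{1-j}\|Mv\|_2+\sum_{i=1}^j\mathbb E\langle N_iv,UQv_{i-1}\rangle.\tag{1}$$

Moreover $|N_iv|\le4^{1+i-j}|Mv|$, and the nuclear norm of $N_i$ is at most $4^{1+i-j}\|M\|_F^2$.

**Step 2: Integrate by parts.** Let $(X_\alpha)$ be an orthonormal basis of the real space of skew-Hermitian matrices with $X=QXQ$. For every matrix $Y$,

$$\sum_\alpha X_\alpha YX_\alpha=-\operatorname{tr}(QY)\,Q,\qquad\sum_\alpha\langle Y,X_\alpha\rangle X_\alpha=\tfrac12Q(Y-Y^*)Q.\tag{2}$$

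Let $\partial_\alpha$ denote differentiation along $U\mapsto Ue^{tX_\alpha}$. This flow fixes $UP$ and preserves conditional Haar measure.

Fix $i$, and put $p=N_iv$ and $u=v_{i-1}$. Given $\mathcal F$, the conditional Haar integral of $\partial_\alpha\big(\Lambda\,\langle p,UX_\alpha u\rangle\big)$ vanishes. Sum over $\alpha$, and use (2) together with $\partial_\alpha\log\Lambda=n\langle U^*G,X_\alpha\rangle$. This gives

$$\begin{aligned}n'\,\mathbb E\langle p,UQu\rangle={}&\frac n2\,\mathbb E\langle p,UQ(U^*G-G^*U)Qu\rangle\\&+\mathbb E\sum_\alpha\langle\partial_\alpha p,UX_\alpha u\rangle+\mathbb E\sum_\alpha\langle p,UX_\alpha\partial_\alpha u\rangle.\end{aligned}\tag{3}$$

**Step 3: Bound the three terms.** Since $Qu\in\mathcal W_{i-1}$ and $UQu\in\mathcal W_i$, the first term on the right of (3) is at most

$$\frac n2\,4^{1+i-j}\,\|Mv\|_2\,\big([G]_{i-1}+[G]_i\big).$$

For the second term, $\partial_\alpha p=\sum_{l=1}^jN_iC_lX_\alpha v_{l-1}$, where $C_l=B_jU\cdots B_lU$ is a contraction. By (2), the contribution of $l$ is

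$$\operatorname{Re}\big[\operatorname{tr}(QC_l^*N_i^*U)\,v_{l-1}^*Qu\big].$$

The second term is therefore at most $j\,4^{1+i-j}\,\mathbb E\|M\|_F^2$.

For the third term, $\partial_\alpha u=\sum_{l=1}^{i-1}C'_lX_\alpha v_{l-1}$, where $C'_l=B_{i-1}U\cdots B_lU$. By (2), the contribution of $l$ has absolute value at most $|p|\,|\operatorname{tr}(QC'_l)|$. The marginal law of $U$ is Haar, and this trace is homogeneous of positive degree in $U$. Its mean is zero, because Haar measure is invariant under multiplication by a phase. It is $j\sqrt n$-Lipschitz, so its $L^2$ norm is at most $Cj$ by Fact A.3. The third term is therefore at most $Cj^24^{i-j}$.

Divide by $n'$ and substitute in (1):

$$\|Mv\|_2^2\le C\|Mv\|_2\Big(4^{-j}+\sum_{i=0}^j4^{i-j}[G]_i\Big)+\frac{Cj^2}{n}\big(1+\mathbb E\|M\|_F^2\big).$$

The lemma follows, since $x^2\le Ax+B$ implies $x\le A+\sqrt B$. ∎

**Lemma B.2 (Formal version of Lemma 4.1).** Consider a deterministic protocol of Section 4.1 with $R\ge1$ steps, $k\le n/2000$, $0<\sigma\le1$, and fixed matrices satisfying $\|g_b\|\le4\sqrt n$. Let $\hat v$ be a function of the transcript and of one further observation $z=Ug+\sigma h$, with $g$ fixed and $h$ a fresh standard Gaussian. If $|\hat v|\le1$, then for every $\ell\ge1$,

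$$\|\hat v^*U^\ell e\|_2\le(CR/\sigma)^{R+1}\big(2^{-\ell}+\epsilon\big),\qquad\epsilon=\frac{\ell\sqrt{R\mathsf M+n}}{n}.$$

*Proof.* **Step 1: Factor the likelihood.** Let $\Pi_t$ be the transcript after $t$ steps. The inputs that produce a given transcript form a product set $\prod_bS_{b,t}$. Indeed, once the earlier messages are fixed, each message constrains only its speaker's input. Define

$$\Lambda_{b,t}(A)=\Pr_h[Ag_b+\sigma h\in S_{b,t}].$$

For transcripts of positive probability, these functions are smooth and positive. Given $U$, the players' inputs are independent, so the likelihood of $\Pi_t$ is $\prod_b\Lambda_{b,t}(U)$.

Differentiating the Gaussian density gives

$$G_{b,t}:=\frac1n\nabla\log\Lambda_{b,t}(U)=\frac{H_{b,t}\,g_b^*}{\sigma n},\qquad H_{b,t}=\mathbb E[h_b\mid U,\Pi_t].$$

The matrix $H_{b,t}$ is a function of $\Pi_t$ and $Ug_b$ alone. It is zero before player $b$ first speaks, and it changes only when that player speaks.

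**Step 2: Bound the size of the gradients.** Fact A.2 gives $\mathbb E\|H_{b,t}\|_F^2\le2R\mathsf M$. Jensen's inequality and Fact A.1 give

$$\mathbb E\big[\|H_{b,t}\|^2\,\mathbf 1\{\|H_{b,t}\|>8\sqrt n\}\big]\le4\,\mathbb E\big(\|h_b\|-4\sqrt n\big)_+^2\le C.$$

Hence $M=\frac\sigma{32}G_{b,t}\mathbf 1\{\|H_{b,t}\|\le8\sqrt n\}$ satisfies

$$\|M\|\le1,\qquad\mathbb E\|M\|_F^2\le R\mathsf M/n,\qquad[G_{b,t}]_j\le\frac C\sigma\big([M]_j+n^{-1/2}\big).\tag{4}$$

**Step 3: Induct on time.** Suppose player $b$ speaks at step $t$. Let $P$ project onto the column span of $g_b$, and let $\mathcal F$ be generated by $(\Pi_{t-1},UP,Z_b)$. Then $\Pi_t$ and $M$ are $\mathcal F$-measurable.

The law of $Z_b$ depends on $U$ only through $UP$. By Bayes' rule, Lemma B.1 therefore applies with $\Lambda=\prod_{b'\ne b}\Lambda_{b',t-1}$. Its normalized gradient $G$ is a sum of at most $R$ nonzero matrices $G_{b',t-1}$.

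Write $\omega_j(t)=\max_b[G_{b,t}]_j$. Lemma B.1 and (4) give, for $j\le\ell$,

$$[G_{b,t}]_j\le\frac C\sigma\Big(4^{-j}+R\sum_{i=0}^j4^{i-j}\omega_i(t-1)+\epsilon\Big).$$

We have $\omega_j(0)=0$ and $\sum_{i\le j}4^{i-j}(2^{-i}+\epsilon)\le2(2^{-j}+\epsilon)$. Induction yields

$$\omega_j(t)\le(CR/\sigma)^t(2^{-j}+\epsilon)\qquad(j\le\ell).$$

Finally, apply Lemma B.1 with $P$ the projection onto $g$, with $\mathcal F$ generated by $(\Pi_R,Ug,z)$, with $\Lambda=\prod_b\Lambda_{b,R}$, and with $M=e\hat v^*$. ∎

## C Lower Bound on Convergence

**Theorem C.1 (Formal version of Theorem 5.1).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge1$ and $0<\xi\le\frac14$, and suppose that

$$1\le R\le\frac{c\sqrt\kappa}{\log(\kappa/\xi)},\qquad\mathsf M+d\le d^2(\kappa/\xi)^{-CR}.$$

Then every learner with $R$ steps and $\mathsf M$ bits has $\mathbb E\,\Delta\mathcal R\ge\frac12$ on some Gaussian problem in $\mathbb R^d$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, $\mathbb Ey^2=1$, and noise variance at most $\xi^2$.

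*Proof.* Let $C_1$ be a large absolute constant, and set

$$\ell=\lfloor\sqrt\kappa/C_1\rfloor,\quad\ell'=1000\ell,\quad q=1-1/\ell,\quad\sigma=\frac{\xi}{C_1\ell},\quad n=\lfloor d/3\rfloor.$$

For small $c$ and large $C$, the hypotheses force $\ell$ to be large and $d\ge\kappa^C$. In particular $\ell'+2n\le d$, $k\le n/2000$, and $n/\ell^4$ is large.

**Step 1: The instance.** On $\mathbb R^{\ell'}\times\mathbb C^n$, define the real-linear map

$$\mathcal A(s,w)=\big((s_i-s_{i-1})_{i\le\ell'},\ (U^*-q)w-s_{\ell'}e\big),\qquad s_0=0.$$

It has norm at most 3. Its transpose is

$$\mathcal A^\top(\zeta,g)=\big((\zeta_i-\zeta_{i+1})_{i\le\ell'},\ (U-q)g\big),\qquad\zeta_{\ell'+1}:=\langle e,g\rangle.$$

For independent standard Gaussians $\zeta\in\mathbb R^{\ell'}$ and $g,h,h'\in\mathbb C^n$, let

$$x=\tfrac14\big[\mathcal A^\top(\zeta,g)+\sigma(0,h+h')\big],\qquad y=\frac1{\sqrt{\ell'}}\sum_{i\le\ell'}\zeta_i.$$

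Pad $x$ with independent standard Gaussians to dimension $d$. Given $U$, the pair $(x,y)$ is jointly Gaussian. It is thus a Gaussian problem, with $\Sigma\preceq I$ and $\mathbb Ey^2=1$.

**Step 2: Conditioning and noise.** Put

$$p=(U-q)^{-1}U^\ell e=\sum_{i\ge0}q^iU^{\ell-1-i}e,\qquad\beta=\langle e,p\rangle.$$

By phase invariance, $\mathbb E|p|^2=(1-q^2)^{-1}\le\ell$. Phase invariance and Fact A.3 also give $\|e^*U^ie\|_2\le C|i|/\sqrt n$ for $i\ne0$. Hence $\|\beta-q^{\ell-1}\|_2\le C\ell^2/\sqrt n$, where $q^{\ell-1}>0.36$. The event

$$\mathcal G=\{|p|^2\le20\ell,\ \beta\ge\tfrac13\}$$

therefore has probability at least $0.94$.

Suppose that $\mathcal G$ holds and $\mathcal A(s,w)=(t,t')$. Then $|s_i|\le\sqrt{\ell'}\,|t|$ for all $i$. Since $U$ is normal, $|(U^*-q)^{-1}e|=|p|$, and so

$$|w|\le\ell|t'|+\sqrt{20\ell\ell'}\,|t|.$$

Thus $\|\mathcal A^{-1}\|\le C_1\ell/4$ for large $C_1$, which gives $\Sigma\succeq\kappa^{-1}I$.

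The linear predictor with coefficients $4\mathcal A^{-1}(\mathbf 1/\sqrt{\ell'},0)$ has mean squared error at most $2\sigma^2\|\mathcal A^{-1}\|^2\le\xi^2$. So every $U\in\mathcal G$ defines an admissible problem.

**Step 3: The learner is a protocol.** Draw $U$ from Haar measure. Condition on the seed and, for every training sample, on $\zeta,g,h'$ and the padding. A sample is then a known function of $Ug+\sigma h$.

Let each visited minibatch be a player who announces the new checkpoint. This is a deterministic protocol of Section 4.1. By Fact A.1, all of its at most $R$ matrices satisfy $\|g_b\|\le4\sqrt n$, except with probability $0.01$.

Let $f$ be the learned predictor, and let $\bar f$ be its truncation to $[-3,3]$. For a fresh test point with $z=Ug+\sigma h$, define

$$\hat v=\tfrac13\,\mathbb E_{\zeta,h',\text{padding}}\big[h'\bar f(x)\big].$$

This is a function of the transcript, $g$ and $z$, and it satisfies $|\hat v|\le1$.

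For an absolute $C_2$, the prefactor in Lemma B.2 is at most $\frac\sigma{1000}(\kappa/\xi)^{C_2R}$. Our two hypotheses make $2^{-\ell}$ and $\epsilon$ each at most $\frac12(\kappa/\xi)^{-C_2R}$. Therefore $\|\hat v^*U^\ell e\|_2\le\sigma/1000$. By Markov's inequality, except on an event of total probability $0.04$,

$$\frac3\sigma\,\big|\mathbb E_{\rm test}\langle U^\ell e,\hat v\rangle\big|\le0.1.\tag{5}$$

**Step 4: Small overlap implies large risk.** Fix $U\in\mathcal G$ and a predictor satisfying (5). On the test point, define

$$\psi=\langle(\beta\mathbf 1,p),(\zeta,g)\rangle,\qquad\psi'=\sigma^{-1}\langle U^\ell e,h'\rangle.$$

Since $\mathcal A^\top(\beta\mathbf 1,p)=(0,U^\ell e)$, we have $\mathbb E[\psi x]=\mathbb E[\psi'x]$. The Gaussian variable $\psi-\psi'$ is therefore independent of $x$, and (5) gives

$$|\mathbb E[\psi\bar f(x)]|=|\mathbb E[\psi'\bar f(x)]|\le0.1.$$

On the other hand,

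$$\mathbb E[\psi y]=\beta\sqrt{\ell'}\ge10,\qquad\mathbb E\psi^2=\beta^2\ell'+|p|^2\le1.18\,\beta^2\ell'.$$

By Cauchy–Schwarz, $\|y-\bar f(x)\|_2\ge0.99/\sqrt{1.18}>0.91$.

Truncation is 1-Lipschitz, and it moves $y$ by less than $0.03$ in $L^2$. Thus $\|y-f(x)\|_2\ge0.88$, and

$$\Delta\mathcal R(f)\ge0.88^2-\xi^2\ge0.7.$$

Given $\mathcal G$, inequality (5) holds with probability at least $0.95$. Hence some $U\in\mathcal G$ has expected excess risk at least $\frac12$. ∎

## D A Matching Learner

**Theorem D.1 (Formal version of Theorem 5.3).** Let $\gamma\in(0,1)$ and $1/\theta=\max\{\frac{1+\gamma}2,\frac1a+r\}$. For each $\lambda_0\in(0,\frac12)$ there is a learner with

$$\mathsf M\le Cd\lambda_0^{-1/a}\log^2(1/\lambda_0),\qquad\mathsf N\le Cd\lambda_0^{-1/a-r},\qquad R\le C\lambda_0^{-1/\theta}\log(1/\lambda_0),$$

whose expected excess risk is at most $C\lambda_0^r+o(1)$ as $d\to\infty$, uniformly over $\mathcal P_d$.

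*Proof.* Note that $\frac12<\theta<\min\{2,a\}$. Put $p=\min\{1,1/\theta\}$, so that $p>1/a$.

**Step 1: The filter.** For an integer $J\ge1$, let $L=2^J$, $\rho=1-1/L$ and $\omega_i=2^{-i}$. Define

$$F(z)=\sum_{i=0}^J\frac{\omega_i^{1-\theta/2}}{1-z+\omega_i},\qquad\Psi=F^{-2}.$$

Let $|z|\le\rho$. Each denominator has positive real part and modulus at least $\max\{|1-z|,\omega_i\}$. Summing two geometric series gives $|F|\le C|1-z|^{-\theta/2}$. Keeping one term with $\omega_i\le|1-z|\le2\omega_i$ gives $\operatorname{Re}F\ge c|1-z|^{-\theta/2}$.

Thus $|\Psi|\asymp|1-z|^\theta$ and $|\arg\Psi|\le\pi-c$. For a small constant $s_0$, it follows that

$$|\Psi(z)+zs|\ge c\big(|1-z|^\theta+s\big)\qquad(|z|\le\rho,\ 0\le s\le s_0).\tag{6}$$

Indeed, near $z=1$ the angle between the two summands is bounded away from $\pi$. Away from $z=1$ we have $|\Psi|\ge2s_0$.

Let $\eta\le s_0/6$ be a small constant, fixed in Step 4 independently of $J$. Set

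$$\lambda=\frac{\Psi(\rho^2)}{\eta\rho^2}\asymp L^{-\theta}.$$

Take the least $J$ with $\lambda\le\lambda_0$. Then $\lambda\asymp\lambda_0$.

**Step 2: Sketch and data.** Let $m=\lceil C_3d\lambda^{-1/a}\rceil$ for a large constant $C_3$. Let $\mathsf N$ be the least multiple of $k$ above $C_3m\lambda^{-r}$. The seed supplies $S\in\mathbb R^{m\times D}$ with independent $\mathcal N(0,1/m)$ entries, and the learner uses the features $x'=Sx$.

Their covariance $\Gamma=S\Sigma S^\top$ has the same nonzero eigenvalues as $K=\Sigma^{1/2}S^\top S\Sigma^{1/2}$. Let $\hat\Gamma$ and $\hat b$ be the empirical means of $x'x'^\top$ and $yx'$. Let $X_b\in\mathbb R^{k\times m}$ be the feature matrix of minibatch $b$. With probability $1-o(1)$, all of the following hold, where negative powers are taken on the range:

1. $K+\lambda I\succeq\frac12(\Sigma+\lambda I)$, $\|\Gamma\|\le3$, and $\operatorname{tr}\Gamma^p\le Cd$.
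2. $\frac12\Gamma\preceq\hat\Gamma\preceq2\Gamma$, and the empirical mean of $y^2$ is at most 3.
3. For every $b$, $\|X_b\Gamma^{p-1}X_b^\top\|\le Ck$ and $\|X_b\Gamma^{-1}X_b^\top\|\le Cm$.

The first two claims in item 1 follow from Fact A.1(2), applied to the covariance $\Sigma(\Sigma+\lambda I)^{-1}$, whose trace is at most $Cd\lambda^{-1/a}$. For the third, concavity gives $\operatorname{tr}K^p\le\sum_j\lambda_j^p|Se_j|^{2p}$. This sum of independent terms has mean and variance $O(d)$.

Items 2 and 3 follow from Fact A.1, the bound $\mathbb Ey^2\le2$, and a union bound. The number of minibatches stays bounded as $d\to\infty$. Call the intersection of these events $\mathcal H$.

Let $w_\lambda=(\Gamma+\lambda I)^{-1}\mathbb E[yx']$ and $f=\Sigma^{1/2}w^*$. On $\mathcal H$, the excess risk of $w_\lambda$ is at most

$$\min_w\big\{|\Sigma^{1/2}S^\top w-f|^2+\lambda|w|^2\big\}=\lambda f^\top(K+\lambda I)^{-1}f\le2\lambda f^\top(\Sigma+\lambda I)^{-1}f\le C\lambda^r.$$

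The last step sums the source condition over dyadic ranges of eigenvalues, using $r<1$.

The empirical ridge solution $\hat w_\lambda=(\hat\Gamma+\lambda I)^{-1}\hat b$ satisfies $\hat w_\lambda-w_\lambda=(\hat\Gamma+\lambda I)^{-1}V$. Here $V$ is the centered empirical mean of $(y-\langle w_\lambda,x'\rangle)x'$. Gaussian fourth moments give $\mathbb E[V^\top\Gamma^{-1}V]\le6m/\mathsf N$. By item 2,

$$\mathbb E\big[\mathbf 1_{\mathcal H}\,\Delta\mathcal R(\hat w_\lambda)\big]\le C(\lambda^r+m/\mathsf N)\le C\lambda^r.\tag{7}$$

**Step 3: The algorithm.** Start from $w_0=0$ and run $R=\lceil L\log L\rceil$ steps. At step $t$, choose a minibatch $b$ uniformly at random and compute $g_t=X_b^\top(X_bw_t-y_b)/k$. Define the iterates by the power series identity

$$\sum_tw_tz^t=-\eta zF(z)^2\sum_tg_tz^t.$$

Multiplication by $1/(1-z+\omega_i)$ is the recursion $u_t=(u_{t-1}+\mathrm{input}_t)/(1+\omega_i)$. The iteration therefore needs $2(J+1)$ registers in $\mathbb R^m$. One more register accumulates the output

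$$\hat w=(1-\rho^2)\sum_{t\le R}\rho^{2t}w_t.$$

After each step, all registers are rounded to the grid $(L^{-10}/\sqrt m)\mathbb Z^m$.

**Step 4: Stability.** Condition on a sketch and dataset in $\mathcal H$. Write $g_t=\hat\Gamma w_t-\hat b+\varepsilon_t$, where the $\varepsilon_t$ are martingale differences. For any $A\succeq0$, averaging over the minibatch gives

$$\mathbb E[\varepsilon_t^\top A\varepsilon_t\mid w_t]\le\mathbb E[g_t^\top Ag_t\mid w_t]\le\max_b\frac{\|X_bAX_b^\top\|}{k}\,\big(2|w_t|_{\hat\Gamma}^2+6\big).\tag{8}$$

The Löwner–Heinz inequality gives $\hat\Gamma^{p-1}\preceq2\Gamma^{p-1}$. By item 3, the maximum in (8) is thus at most $C$ for $A=\hat\Gamma^{p-1}$. It is at most $Cm/k$ for $A=\hat\Gamma^{-1}$.

For the analysis, continue the iteration beyond step $R$ with full gradients and no rounding. Let $W(z)=\sum_tw_tz^t$ and $\Xi(z)=\sum_{t<R}\varepsilon_tz^t$. Then

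$$\big(\Psi I+\eta z\hat\Gamma\big)W=\eta z\Big(\frac{\hat b}{1-z}-\Xi\Big)+\Psi E,\tag{9}$$

where $E$ collects the rounding errors. There are $O(JR)$ errors of length at most $L^{-10}$, and each passes through a filter bounded by $CL^2$. Hence $|E(z)|\le CL^{-2}$ for $|z|\le\rho$. By (6), $W$ is analytic on a neighborhood of that disc.

Let $\Theta=\sum_t\rho^{2t}\,\mathbb E|w_t|_{\hat\Gamma}^2$, which is finite. Apply Parseval's identity on $|z|=\rho$. By (6) and $\hat b^\top\hat\Gamma^{-1}\hat b\le3$, the terms containing $\hat b$ and $E$ contribute at most $CL$.

For the noise term, every eigenvalue $s\in(0,6]$ of $\hat\Gamma$ satisfies

$$\int_{-\pi}^\pi\frac{\eta^2s\,d\phi}{(|\phi|^\theta+\eta s)^2}\le C\eta^{1/\theta}s^{1/\theta-1}\le C\eta^{1/\theta}s^{p-1}.$$

Martingale orthogonality and (8) now give

$$\Theta\le CL+C\eta^{1/\theta}(L+\Theta),$$

with $C$ independent of $\eta$ and $J$. We fix $\eta$ small enough to conclude that $\Theta\le CL$.

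**Step 5: The output.** Evaluating (9) at $z=\rho^2$ gives

$$(1-\rho^2)W(\rho^2)=\hat w_\lambda-(1-\rho^2)(\hat\Gamma+\lambda I)^{-1}\Xi(\rho^2)+O(L^{-2}).$$

By (8), the middle term has mean squared $\hat\Gamma$-norm at most

$$CL^{-2}\,\frac mk\,(L+\Theta)\le C\lambda^{1/\theta-1/a}\le C\lambda^r.$$

By Cauchy–Schwarz, discarding the terms $t>R$ costs at most $(1-\rho^2)\rho^{2R}\Theta\le CL^{-2}$ in mean square. The rounding of the output register costs less than this. Since $L^{-2}\le C\lambda^r$, item 2 and (7) give

$$\mathbb E[\mathbf 1_{\mathcal H}\,\Delta\mathcal R(\hat w)]\le C\lambda^r.$$

**Step 6: Memory.** For $t\le R$ we have $\mathbb E|w_t|^2_{\hat\Gamma}\le\rho^{-2R}\Theta\le L^C$. By (8), the gradients and hence all registers have second moments at most $L^C$.

Let the learner stop and output zero if a register exceeds $L^{C'}$ in norm. For large $C'$, this has probability at most $L^{-2}$ on $\mathcal H$, and the zero predictor has excess risk at most 1. Outside $\mathcal H$, the excess risk is at most $2+2\|\Gamma\|L^{2C'}$. This contributes $o(1)$, because $\mathbb E\|\Gamma\|^2\le C$ by Fact A.1.

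By a volume comparison, the ball of radius $L^{C'}$ contains at most $L^{Cm}$ grid points. The checkpoint therefore needs $O(m\log^2L)$ bits. ∎

## E Scaling Law

**Proof of Lemma 5.2.** For $\lambda\le1$, let $p=\lfloor d\lambda^{-1/a}\rfloor$. Take $\Sigma=\lambda I_p\oplus0$, unit noise variance, and $w^*=s\sqrt{\lambda^{r-1}/p}$ with $s$ uniform on $\{\pm1\}^p$. These problems belong to $\mathcal P_d$ for large $d$.

Given the seed, the mutual information between $s$ and the predictor is at most $\mathsf M$. By the Gaussian channel capacity bound, it is also at most $\mathsf N\lambda^r/2$.

Suppose one of these bounds is at most $p/10$. Estimate $s$ by the signs of the coefficients of the predictor's $L^2$ projection onto linear functions. By Fano's inequality, applied coordinatewise, at least a quarter of the signs are wrong on average. Each wrong sign costs at least $\lambda^r/p$, so the average excess risk is at least $\lambda^r/4$.

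The choices $\lambda=(20\mu)^{-a}$ and $\lambda=(10\nu)^{-a/(ar+1)}$ give the two terms. The second does not use the memory bound. ∎

**Proof of Theorem 6.1.** For the time term, note that $R\le C\tau$. Apply Theorem C.1 with $\xi=\frac14$ and $\kappa=C'(\tau\log\tau)^2$, for a large constant $C'$. Its first hypothesis holds, after adding an idle step if $R=0$. Its second holds for large $d$ whenever $\mathsf M=o(d^2)$.

Pad the features with zeros, and multiply the labels by $\kappa^{-r/2}$. The resulting problems have $d$ nonzero eigenvalues, all in $[\kappa^{-1},1]$, and signal energy at most $\kappa^{-r}$. They therefore lie in $\mathcal P_d$. The expected excess risk on one of them is at least

$$\tfrac12\kappa^{-r}\ge c(\tau\log\tau)^{-2r}.$$

Lemma 5.2 supplies the other two terms.

For the upper bound, let $\Phi=\mu^{-ar}+\tau^{-2r}+\nu^{-ar/(ar+1)}$. If $\Phi$ exceeds a small constant, use the zero predictor. Otherwise apply Theorem D.1 with $\lambda_0^r=\Phi^{1-\gamma}$. Since $\tau\ge\nu$,

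$$\lambda_0^{-1/a}\le\mu^{1-\gamma},\qquad\lambda_0^{-1/a-r}\le\nu^{1-\gamma},\qquad\lambda_0^{-1/\theta}\le\tau^{1-\gamma^2}.$$

For small $\Phi$, the slack in these exponents absorbs the constants and logarithms. The learner is thus within budget. ∎

**Proof of Corollary 6.2.** Let $\alpha'=\min\{2r,\,ar/(ar+1)\}$. A learner with compute $\chi d^2$ that takes at least one step has $\mathsf M=O(\chi d)=o(d^2)$. Theorem 6.1 and monotonicity in the budgets therefore cover every allocation.

Since $\nu\le\tau$, the best choice is $\nu=\tau$. It remains to minimize $\mu^{-ar}+\tau^{-\alpha'}$ subject to $\mu\tau=\chi$. Balancing the two terms gives

$$\tau=\mu^{ar/\alpha'},\qquad\frac1\alpha=\frac1{ar}+\frac1{\alpha'},$$

which are the stated formulas. ∎
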